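\documentclass{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace,hyperref}

\def\etal{{\em et al.}\xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}

\title{Decomposable Submodular Function Minimization:\\ Smoothed Analysis on the Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
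This paper gives a smoothed analysis of the discrete and continuous algorithms for decomposable submodular function minimization. We allow arbitrary bounded local potentials on a two-dimensional grid with $n$ points, and add Gaussian noise of any fixed variance to the unary terms. We show that the condition number drops from $\Theta(n^2)$ to $\Theta(\log^2 n)$ and that shortest augmenting paths have length $O(\log n)$. Consequently, coordinate descent finds the exact minimizer in polylogarithmically many passes. The analogous statement is false in three dimensions. The main step is to prove exponential decay of correlations for the minimizer. This was known for the nearest-neighbor random field Ising model, but already for non-planar pair interactions only a power law was known.
\end{abstract}

\section{Introduction}

Submodular functions are the standard model for binary labeling problems in which nearby variables prefer to agree. Recall that $f:2^V\to\R$ is \emph{submodular} when $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$ holds for all $X,Y\subseteq V$. In image segmentation, $V$ is a set of $n$ pixels, and $f$ is a sum of many terms that each depend on a few pixels. Minimizing such a sum is the \emph{decomposable submodular function minimization} (DSFM) problem.

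The algorithms used for DSFM in practice are simple: augmenting paths and coordinate descent. Ene, Nguy\~{\^{e}}n and V\'egh \cite{ENV17} showed that the worst-case condition number governing coordinate descent is $\Theta(n^2)$. Yet their experiments, with $n$ up to $273{,}280$, used at most $1000$ passes, a budget that had been found adequate in \cite{JBS13}, and their augmenting path code finished in seconds. This raises the question of whether the ill-conditioned instances survive a small amount of noise. We show that on two-dimensional grids none of them does.

We now describe the model. Fix integers $R,\Delta\ge1$, and let $|u-v|$ denote the $\ell_\infty$ distance on $\Z^2$.

\begin{definition}
A \emph{grid instance} consists of a finite set $V\subseteq\Z^2$ with $n=|V|\ge2$, a vector $b\in\R^V$, and submodular functions $f_1,\dots,f_r:2^V\to[-1,1]$ with $f_i(\emptyset)=0$. Each $f_i$ has a nonempty support $C_i$ of diameter at most $R$, so that $f_i(S)=f_i(S\cap C_i)$. Each vertex lies in at most $\Delta$ supports. For $h\in\R^V$ we write
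\[ f^h(S):=h(S)+\sum_{i=1}^r f_i(S). \]
For $\sigma\in(0,1]$, the \emph{smoothed instance} is $f=f^h$ with $h=b+\sigma\eta$, where $\eta$ is a standard Gaussian vector.
\end{definition}

Thus an adversary chooses the domain, the unary terms $b$ and all the potentials $f_i$. No symmetry, translation invariance or planarity is assumed. The noise level $\sigma$ may be arbitrarily small compared to the potentials. After scaling, the model includes the potentials used in \cite{ENV17}: edges of the $8$-neighbor grid, $2\times2$ squares, and regions of bounded diameter.

Throughout, $C$ and $c$ denote positive constants that depend only on $R$ and $\Delta$ and may change from line to line. We set
\[ \xi:=\exp(C\sigma^{-4}) \]
for a sufficiently large $C$. Note that $\xi$ does not depend on $n$. Two vertices are \emph{adjacent} if they lie in a common support.

The base polytope $B(f)$ consists of the vectors $x\in\R^V$ with $x(S)\le f(S)$ for all $S$ and $x(V)=f(V)$. A set $S$ is \emph{tight} for $x$ if $x(S)=f(S)$. Every $x\in B(f_i)$ is supported on $C_i$ and has $\|x\|_1\le3$. Let $\cP:=\prod_iB(f_i)$ and $Ay:=\sum_iy_i$, so that $B(f)=h+A\cP$. We denote the minimum norm point of $B(f)$ by $s^*$. For every $\lambda\in\R$, the set $\{v:s^*(v)<\lambda\}$ is tight for $s^*$ and is the smallest minimizer of $f(S)-\lambda|S|$ \cite{Fuj80}. See \cite{Bac13,Sch03} for this and the other standard facts on base polytopes that we use. In the terminology of \cite{ENV17}, a \emph{level-0} oracle projects a point onto one polytope $B(f_i)$, and a \emph{level-1} algorithm minimizes $f$ using these oracles. A \emph{pass} consists of $r$ oracle calls.

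\subsection{Prior work}

Discrete level-1 algorithms adapt augmenting path methods to submodular flows \cite{FZ92,Kol12,FJPZ13}. Continuous ones apply first-order methods \cite{SK10,JBS13,NJJ14,EN15}. Linear convergence was proved by Nishihara \etal \cite{NJJ14} for alternating projections, and by Ene and Nguyen \cite{EN15} for random coordinate descent (RCDM) and its accelerated variant (ACDM). The tight worst-case condition numbers were obtained in \cite{ENV17} by an augmenting path argument.

Better worst-case bounds have since been obtained with different algorithms. Axiotis \etal \cite{AKM21} reduce DSFM with bounded supports and polynomially bounded integer values to maximum flow. The latter is solvable in almost-linear time \cite{CKL22}, and near-linear time has recently been announced \cite{MF26}. Dong \etal \cite{DJL22} use a nearly linear number of oracle calls, with polynomial overhead. These results do not address the behavior of the simple algorithms, for which smoothed analysis \cite{ST04} is the natural framework.

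We now turn to statistical physics. For the nearest-neighbor cut function, the minimizer of the smoothed instance is the ground state of the \emph{random field Ising model}. Imry and Ma \cite{IM75} predicted, and Aizenman and Wehr \cite{AW90} proved, that in two dimensions any amount of noise makes the influence of a distant boundary vanish. Aizenman and Peled \cite{AP19} proved that this influence decays at least as a small power of the distance, for translation-invariant pair interactions of finite range. Exponential decay was proved by Ding and Xia \cite{DX21} and by Aizenman, Harel and Peled \cite{AHP20}, at all temperatures but only for the nearest-neighbor model. Both proofs show that paths of disagreement are tortuous, and \cite{AHP20} point out that this step confines their argument to strictly planar interactions. The $8$-neighbor grid is already outside its scope. Ding and Wirth \cite{DW23} showed that, in the nearest-neighbor ground state, the influence starts to decay at distance $\exp(\Theta(\sigma^{-4/3}))$.

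\subsection{Our contributions}

Our main result is that noise replaces $n$ by $\log n$ in the parameters that govern both families of level-1 algorithms. For fixed $\sigma$, the following bounds hold with high probability.

\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
 & {\bf worst case} & {\bf smoothed} & \\
\hline
condition number & $\Theta(n^2)$ & $\Theta(\log^2n)$ & Theorem~\ref{thm:kappa}, Proposition~\ref{prop:path}\\
\hline
RCDM passes to halve the error & $O(n^2)$ & $O(\log^2 n)$ & Corollary~\ref{cor:rates}\\
\hline
ACDM passes to halve the error & $O(n)$ & $O(\log n)$ & Corollary~\ref{cor:rates}\\
\hline
length of a shortest augmenting path & $O(n)$ & $O(\log n)$ & Theorem~\ref{thm:paths}\\
\hline
\end{tabular}
\end{center}

The bounds hold from every starting point. In particular, ACDM finds the \emph{exact} minimizer in $O(\log^2n)$ passes.

Behind these bounds is a structural result (Theorem~\ref{thm:decay}). Except with probability $2e^{-\rho/\xi}$, the optimal label of a vertex is determined by the data within distance about $\rho$, regardless of the labels further away. At zero temperature, this removes the planarity restriction from \cite{DX21,AHP20}. It also allows inhomogeneous and higher-order interactions. It gives an exact algorithm with expected running time $O(n)$.

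The proof does not use tortuosity. It relies on the continuous side of DSFM: we solve a regularized problem at every length scale, and we use the fact that the derivative of a level-0 projection is a graph Laplacian.

The hidden constants are of the form $\exp(C\sigma^{-4})$. Our results therefore describe the growth in $n$, and they are not numerical estimates for particular images. We show that a factor $\exp(c\sigma^{-4/3})$ is unavoidable. We also show that in three dimensions the smoothed condition number can be polynomial in $n$.

{\bf Paper outline.} Section~\ref{sec:local} states the key lemma and derives the decay of correlations from it. Sections~\ref{sec:flow} and~\ref{sec:conv} apply it to the discrete and continuous algorithms. Section~\ref{sec:key} proves the key lemma. Section~\ref{sec:tight} gives the lower bounds.

\section{Locality of the minimizer}
\label{sec:local}

For $U\subseteq V$ and $X\subseteq V\setminus U$, let $S^X_U(h)$ be the smallest minimizer of $f^h$ among the sets $S$ with $S\setminus U=X$. It depends only on the restriction of $h$ to $U$. The two extreme boundary conditions and their \emph{disagreement set} are
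\[ S^-_U(h):=S^{\emptyset}_U(h),\qquad S^+_U(h):=S^{V\setminus U}_U(h),\qquad D_U(h):=\bigl(S^+_U(h)\setminus S^-_U(h)\bigr)\cap U. \]
For $U=V$, both minimizers equal the smallest global minimizer $S^*(h)$. We omit $h$ when it is the smoothed vector. For $a\in\R$, we write $h+a$ for $h+a\one_V$.

By submodularity, whenever $h\ge h'$ we have
\begin{equation}\label{eq:cross}
f^h(S)+f^{h'}(S')\ge f^h(S\cap S')+f^{h'}(S\cup S')\qquad\text{for all }S,S'\subseteq V.
\end{equation}
This gives the following well-known monotonicity.

\begin{lemma}\label{lem:mono}
If $h\ge h'$ and $X\subseteq X'$, then $S_U^X(h)\subseteq S_U^{X'}(h')$. If $U'\subseteq U$, then $S^-_{U'}\subseteq S^-_U\subseteq S^+_U\subseteq S^+_{U'}$, and hence $D_U\cap U'\subseteq D_{U'}$.
\end{lemma}
\begin{proof}
For $S=S_U^X(h)$ and $S'=S_U^{X'}(h')$, inequality \eqref{eq:cross} and the optimality of $S'$ give $f^h(S\cap S')\le f^h(S)$. Thus $S\subseteq S'$. The second statement follows, since $S_U^\pm=S_{U'}^{X}$ for $X=S_U^\pm\setminus U'$.
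\end{proof}

For nonempty $U$, the average of $h$ over $U$ is independent of the component of $h$ orthogonal to $\one_U$, and its density is at most $\sqrt{|U|}/(2\sigma)$. Hence every measurable $Z\ge0$ satisfies
\begin{equation}\label{eq:gauss}
\E\,Z(h)\le\frac{\sqrt{|U|}}{2\sigma}\;\E\int_\R Z(h+t\one_U)\,dt.
\end{equation}
In particular, for $v\in U$ and $a<a'$,
\begin{equation}\label{eq:flip}
\Pr\bigl[v\in S_U^-(h+a)\setminus S^-_U(h+a')\bigr]\le\frac{(a'-a)\sqrt{|U|}}{2\sigma},
\end{equation}
because by monotonicity the event holds for $h+t\one_U$ only when $t$ lies in an interval of length $a'-a$.

All our upper bounds rest on the next lemma.

\begin{lemma}[Key lemma]\label{lem:key}
For every $\eps>0$ there is a constant $C_\eps$, depending only on $\eps$, $R$ and $\Delta$, with the following property. For each $\sigma\in(0,1]$ there is an integer $L_0$ with $R\le L_0\le\exp(C_\eps\sigma^{-4})$ such that, for every grid instance and every $o\in\Z^2$,
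\[ \Pr\bigl[D_{\Lambda(o,10L_0)}\cap\Lambda(o,L_0)\ne\emptyset\bigr]\le\eps,\qquad\text{where }\Lambda(o,L):=\{v\in V:|v-o|\le L\}. \]
\end{lemma}

We postpone the proof to Section~\ref{sec:key} and first derive the consequences.

{\bf Good and bad tiles.} Fix $\eps:=\frac12(64e)^{-441}$, the corresponding $L_0$, and $\gamma:=\eps\sigma/(21L_0^3)$. Both $L_0$ and $1/\gamma$ are at most $\exp(C\sigma^{-4})$. Partition $\Z^2$ into \emph{tiles} $o+[0,L_0)^2$ with $o\in L_0\Z^2$. For $\lambda\in\R$, the tile with corner $o$ is \emph{$\lambda$-good} if
\[ S_U^+(h-\lambda-\gamma)\ \text{ and }\ S_U^-(h-\lambda+\gamma)\ \text{ agree on the tile, where }U=\Lambda(o,10L_0). \]
Otherwise it is \emph{$\lambda$-bad}. By Lemma~\ref{lem:mono}, a $0$-good tile contains no vertex of $D_U$. A \emph{$\lambda$-cluster} is a connected set of $\lambda$-bad tiles, where each tile has $8$ neighbors. Since $R\le L_0$, adjacent vertices lie in equal or neighboring tiles.

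\begin{lemma}\label{lem:cluster}
For every $\lambda$ and $k\geq 1$, a given tile lies in a $\lambda$-cluster of at least $k$ tiles with probability at most $e^{-k}$.
\end{lemma}
\begin{proof}
If a tile is $\lambda$-bad, then it contains a vertex of $D_U(h-\lambda-\gamma)$ or of $S_U^-(h-\lambda-\gamma)\setminus S_U^-(h-\lambda+\gamma)$. The first event has probability at most $\eps$, by Lemma~\ref{lem:key} with a shifted $b$. The second has probability at most $21\gamma L_0^3/\sigma=\eps$, by \eqref{eq:flip}.

We may assume that $k$ is an integer. At most $8^{2k}$ connected sets of $k$ tiles contain the given tile. Each of them has at least $k/441$ tiles whose corners are congruent modulo $21L_0$. These tiles have disjoint sets $U$, so they are bad independently. The probability is thus at most $64^k(2\eps)^{k/441}=e^{-k}$.
\end{proof}

\begin{theorem}\label{thm:decay}
For every grid instance, every $v\in V$ and every $\rho\ge0$, we have $\Pr[v\in D_{\Lambda(v,\rho)}]\le2e^{-\rho/\xi}$.
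\end{theorem}
\begin{proof}
Let $U=\Lambda(v,\rho)$ and suppose that $v\in D_U$. Let $K$ be the connected component of $v$ in $S_U^+\setminus S_U^-$. For each $i$, either $C_i$ misses $K$, or $S_U^+$ and $S_U^-$ agree on $C_i\setminus K$. Hence
\[ f(S_U^-\cup K)+f(S_U^+\setminus K)=f(S_U^-)+f(S_U^+). \]
If $K\subseteq U$, then $f(S_U^-\cup K)\ge f(S_U^-)$ and so $f(S_U^+\setminus K)\le f(S_U^+)$, contradicting the choice of $S_U^+$. Therefore $K$ contains a path from $v$ to $V\setminus U$.

By Lemma~\ref{lem:mono}, the vertices of this path within distance $\rho-11L_0$ of $v$ lie in $0$-bad tiles. If $\rho>12L_0$, the tile of $v$ thus lies in a $0$-cluster of at least $\rho/L_0-12$ tiles. The probability is at most $\min\{1,e^{12-\rho/L_0}\}\le2e^{-\rho/(20L_0)}$.
\end{proof}

\begin{corollary}
Suppose that arithmetic operations, evaluations of an $f_i$, and access to the data at a grid point take unit time. Then one can decide whether a given $v$ belongs to $S^*$ in expected time $\xi^{O(1)}$, and compute $S^*$ in expected time $\xi^{O(1)}n$. The output is always correct.
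\end{corollary}
\begin{proof}
For $\rho=0,1,2,\dots$, compute $S^\pm_{\Lambda(v,\rho)}$ by a strongly polynomial algorithm \cite{Sch03}, and stop when the two sets agree at $v$. They then agree with $S^*$ at $v$, by Lemma~\ref{lem:mono}. Stage $\rho$ takes time polynomial in $\rho$ and is reached with probability at most $2e^{-(\rho-1)/\xi}$.
\end{proof}

\section{Level-1 algorithms based on augmenting paths}
\label{sec:flow}

The discrete algorithms maintain a point $x\in\cP$, together with $s=h+Ax$ and the sets $N=\{v:s(v)<0\}$ and $P=\{v:s(v)>0\}$. Call a set \emph{$i$-tight} if it is tight for $x_i$. The $i$-tight sets are closed under union and intersection. A pair $(u,v)$ is a \emph{residual arc} if, for some $i$, every $i$-tight set containing $u$ also contains $v$. These are the arcs of positive capacity in the auxiliary graph of \cite{ENV17}, and they join adjacent vertices. An \emph{augmenting path} is a path of residual arcs from $N$ to $P$.

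\begin{theorem}\label{thm:paths}
With probability at least $1-1/n$, the following holds simultaneously for all $x\in\cP$. If there is an augmenting path, then there is one with at most $\xi\log n$ arcs.
\end{theorem}
\begin{proof}
Almost surely, $f$ takes distinct values on distinct sets. By Lemma~\ref{lem:cluster}, with probability at least $1-1/n$ every $0$-cluster has $O(\log n)$ tiles. Assume both events and fix $x$. The functions $g_i:=f_i-x_i$ are nonnegative and submodular, and $f=s+\sum_ig_i$. Consequently, $g_i(S\cap T)\le g_i(S)$ and $g_i(S\cup T)\le g_i(S)$ whenever $T$ is $i$-tight.

Let $U\subseteq V$. Let $X$ be the set of vertices reachable from $N\cap U$ by residual paths inside $U$. The smallest $i$-tight set $T_i\supseteq X$ satisfies $T_i\cap U=X$, so $g_i(S_U^-\cap X)=g_i(S_U^-\cap T_i)\le g_i(S_U^-)$. Also, $s\ge0$ on $U\setminus X$. Hence $f(S^-_U\cap X)\le f(S_U^-)$, which forces $S_U^-\subseteq X$.

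Similarly, let $Y$ be the set of vertices that can reach $P\cap U$ inside $U$. The smallest $i$-tight set containing $U\setminus Y$ misses $Y$, and $s\le0$ on $U\setminus Y$. Hence $f(S_U^+\cup(U\setminus Y))\le f(S_U^+)$, which forces $U\setminus S_U^+\subseteq Y$.

Thus every vertex of $U\setminus D_U$ can be reached from $N$, or can reach $P$, in fewer than $|U|$ steps. For a vertex in a $0$-good tile, we can apply this with $|U|\le441L_0^2$. On a shortest augmenting path, all vertices other than the first and last $441L_0^2$ therefore lie in $0$-bad tiles. These tiles form a single cluster, so the path has $O(L_0^2\log n)$ vertices.
\end{proof}

The distance from $N$ to $P$ does not decrease under shortest path augmentations \cite{FZ92}. Hence these algorithms go through at most $\xi\log n$ distance phases. For cut functions, a blocking flow at distance $k$ takes time $O(kn)$, and Dinitz's algorithm runs in time $O(\xi^2n\log^2n)$.

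\section{Level-1 algorithms based on gradient descent}
\label{sec:conv}

The continuous algorithms minimize $g(y):=\frac12\|h+Ay\|_2^2$ over $\cP$. Let $\cE:=\{y\in\cP:h+Ay=s^*\}$ be the optimal set, let $d(y,\cE)$ be the Euclidean distance to it, and let $\gap(y):=g(y)-\frac12\|s^*\|_2^2$. For $s=h+Ay$ we have
\begin{equation}\label{eq:gap}
\gap(y)=\tfrac12\|s-s^*\|_2^2+\langle s^*,s-s^*\rangle,
\end{equation}
and both terms are nonnegative.

\begin{definition}
The \emph{condition number} is the least $\kappa\ge1$ such that $d(y,\cE)^2\le\kappa\gap(y)$ for all $y\in\cP$.
\end{definition}

This parameter plays the role of $1/\ell_*$ in \cite{EN15,ENV17}. The worst-case bound $\kappa\le n^2/2$ follows from the first term of \eqref{eq:gap} and the following lemma.

\begin{lemma}[\cite{ENV17}, Lemma 4.1]\label{lem:env}
Consider a product of base polytopes on a common ground set of size $k$. For any points $y$ and $z$ of the product, there is a point $x$ of the product with $Ax=Az$ and
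$\|x-y\|_2\le\frac{\sqrt k}2\|Ay-Az\|_1\le\frac k2\|Ay-Az\|_2$.
\end{lemma}

We use the second term of \eqref{eq:gap} to pay for cutting the instance into pieces of logarithmic size.

\begin{theorem}\label{thm:kappa}
For every grid instance, $\kappa\le\xi\log^2n$ with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
For $\lambda\in\gamma\Z$, consider the band
\[ V_\lambda:=\{v:\lambda-\gamma\le s^*(v)<\lambda+\gamma\}=S^*(h-\lambda-\gamma)\setminus S^*(h-\lambda+\gamma). \]
By Lemma~\ref{lem:mono}, it is covered by $\lambda$-bad tiles. We always have $\|s^*-h\|_\infty\le3\Delta$, and $\|\eta\|_\infty\le2n$ holds except with probability $1/(4n)$. In that case, the pairs $(v,\lambda)$ with $v\in V_\lambda$ belong to a deterministic list of at most $Cn^2/\gamma$ pairs. Apply Lemma~\ref{lem:cluster} to each pair. With probability at least $1-1/n$, every connected component of every band has at most
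\[ k:=CL_0^2\log(n/\gamma) \]
vertices. We show that then $\kappa\le Ck^2/\gamma$, which proves the theorem.

Let $y\in\cP$, $s=h+Ay$, and $S_\lambda:=\{v:s^*(v)<\lambda\}$. Since $s(V)=s^*(V)$ and each $S_\lambda$ is tight for $s^*$,
\[ \langle s^*,s-s^*\rangle=\int_\R(s^*-s)(S_\lambda)\,d\lambda=\int_\R\sum_i\bigl(f_i(S_\lambda)-y_i(S_\lambda)\bigr)\,d\lambda. \]
By averaging, there is an offset $\theta\in[0,\gamma)$ with
\begin{equation}\label{eq:slack}
\sum_i\sum_{j\in\Z}\bigl(f_i(S_{\theta+j\gamma})-y_i(S_{\theta+j\gamma})\bigr)\le\gap(y)/\gamma.
\end{equation}
Let $F_i$ be the face of $B(f_i)$ on which all the sets $S_{\theta+j\gamma}$ are tight. These sets are tight for $s^*$, so $\cE\subseteq\prod_iF_i$, and in particular $F_i\ne\emptyset$.

Let $y_i'$ be the point of $F_i$ closest to $y_i$. The face $F_i$ is defined by a $\{0,\pm1\}$ system in at most $(R+1)^2$ variables. By Hoffman's bound \cite{Hof52}, $\|y_i-y_i'\|_2$ is at most $C$ times the violation of this system, and hence at most $C$ times the $i$-th term of \eqref{eq:slack}. Since also $\|y_i-y'_i\|_2\le6$, we obtain
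\[ \|y-y'\|_2^2\le C\gap(y)/\gamma. \]

The face $F_i$ is the product, over the layers $S_{\theta+(j+1)\gamma}\setminus S_{\theta+j\gamma}$, of base polytopes of minors of $f_i$. The part of $C_i$ in a layer lies within one connected component of that layer. Hence $\prod_iF_i$ splits into independent factors, one for each component of each layer, and each factor is a product of base polytopes on that component. Every layer lies in a band, so the components have size at most $k$. Apply Lemma~\ref{lem:env} in each factor to $y'$ and a point of $\cE$. Summing the squares gives
\[ d(y',\cE)^2\le\frac{k^2}4\|h+Ay'-s^*\|_2^2\le\frac{k^2}2\bigl(\|s-s^*\|_2^2+\Delta\|y-y'\|_2^2\bigr)\le\frac{Ck^2}\gamma\gap(y). \]
The triangle inequality completes the proof.
\end{proof}

{\bf Rate of convergence.} It is standard that a bound on $\kappa$ gives linear convergence (see e.g.\ \cite{NNG19}); we include the short argument. Let $y^*\in\cE$ be closest to $y$, and let $\beta\ge1$. Taking $z=y+(y^*-y)/(\beta\kappa)$ and using convexity, we get
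\begin{equation}\label{eq:step}
\min_{z\in\cP}\Bigl\{\langle\nabla g(y),z-y\rangle+\frac\beta2\|z-y\|_2^2\Bigr\}\le-\frac{\gap(y)}{2\beta\kappa}.
\end{equation}
RCDM minimizes $g$ over a uniformly random block, using one oracle call. The expected change of $g$ is $1/r$ times the left side of \eqref{eq:step} with $\beta=1$.

For alternating projections, one groups the $f_i$ into $q=O(1)$ classes with disjoint supports. An iteration is then one pass, and it is a projected gradient step with step size $1/q$. Since $g$ is $q$-smooth, \eqref{eq:step} shows that the gap shrinks by a factor of $1-1/(2q\kappa)$.

ACDM periodically restarts the method of Fercoq and Richt\'arik. By \cite[Theorem 3]{FR15}, after $k$ oracle calls from $y$ this method has expected gap at most $\frac{4r^2}{(k-1+2r)^2}\bigl(\gap(y)+\frac12d(y,\cE)^2\bigr)$. An epoch of $Cr\sqrt\kappa$ or more calls therefore halves the expected gap.

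Finally, by \eqref{eq:flip} with $U=V$, we have
\begin{equation}\label{eq:margin}
\min_v|s^*(v)|\ge\sigma n^{-3}\qquad\text{with probability at least }1-n^{-3/2}.
\end{equation}
In that case, \eqref{eq:gap} shows that $\{v:s(v)<0\}=S^*$ as soon as $\gap(y)<\sigma^2n^{-6}/2$. Together with Markov's inequality, this gives the following.

\begin{corollary}\label{cor:rates}
With probability at least $1-1/n$ over the noise, the following holds from every starting point. RCDM and alternating projections halve the expected gap in $O(\xi\log^2n)$ passes, and ACDM with epochs of $\Theta(\xi\log n)$ passes halves it in each epoch. If $\|b\|_\infty\le n^{O(1)}$, then $O(\log(n/\sigma))$ halvings yield the exact minimizer of $f$ with probability $1-O(1/n)$.
\end{corollary}

\section{Proof of the key lemma}
\label{sec:key}

Fix $o\in\Z^2$ and let $L$ be a power of $16$. We split $V$ into an inner part, an outer part and an annulus:
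\[ I:=\Lambda(o,L),\qquad J:=V\setminus\Lambda(o,10L),\qquad U:=V\setminus(I\cup J). \]
Let $W:=\{v\in V:2L\le|v-o|\le9L\}$ be the middle of the annulus. For $X\subseteq I\cup J$, put $e(X):=f(S_U^X)$. Following \cite{AP19}, the \emph{surface tension} is
\[ T:=e(I)+e(J)-e(\emptyset)-e(I\cup J). \]
Let $\tau(L)$ be the supremum of $\E\,T$ over all grid instances and all centers $o$.

For $U_0\subseteq V$, let $G_{U_0}(h):=f^h(S^+_{U_0}(h))-f^h(S^-_{U_0}(h))$. Both terms are minima of finitely many affine functions of $h$. Differentiating them shows that, for $X\subseteq U_0$,
\begin{equation}\label{eq:G}
G_{U_0}(h+t_2\one_X)-G_{U_0}(h+t_1\one_X)=\int_{t_1}^{t_2}|D_{U_0}(h+t\one_X)\cap X|\,dt.
\end{equation}

We compare surface tension and disagreement in both directions. The first direction is the argument of \cite[Theorem 3.2]{AP19}, which goes back to \cite{AW90}.

\begin{lemma}\label{lem:AW}
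$\E|D_{\Lambda(o,10L)}\cap\Lambda(o,L)|\le\frac{2L}{\sigma}\tau(L)$.
\end{lemma}
\begin{proof}
Use \eqref{eq:G} with $U_0=\Lambda(o,10L)$ and $X=I$. For large $t$ both minimizers miss $I$, so $G_{U_0}(h+t\one_I)=e(J)-e(\emptyset)$. For very negative $t$ both contain $I$, so $G_{U_0}(h+t\one_I)=e(I\cup J)-e(I)$. Hence $T=\int_\R|D_{U_0}(h+t\one_I)\cap I|\,dt$. Now apply \eqref{eq:gauss} with $\sqrt{|I|}\le3L$.
\end{proof}

In the other direction, cutting along a random circle gives $T\le\frac CL|D_U\cap W|$; see \cite[Theorem 3.1]{AP19}. Together with Lemma~\ref{lem:AW}, this only gives $\tau(L)\le\frac C\sigma\tau(L/16)$. Our main estimate says that at large scales the constant can be made as small as we like.

\begin{lemma}\label{lem:main}
If $0<\delta\le\sigma$ and $L\ge2R\cdot2^{\delta^{-4}}$, then $\E\,T\le\frac{C\delta}L\,\E|D_U\cap W|$.
\end{lemma}

We first check that this suffices.

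\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\delta=c\sigma$ for a small $c$, and let $L_1$ be the least power of $16$ that is at least $2R\cdot2^{\delta^{-4}}$. Let $L\ge L_1$. Cover $W$ by $O(1)$ sets $\Lambda(o',L/16)$ with $o'\in W$. Each $\Lambda(o',10L/16)$ is contained in $U$. Lemmas~\ref{lem:mono} and~\ref{lem:AW} therefore give $\E|D_U\cap W|\le\frac{CL}\sigma\tau(L/16)$. By Lemma~\ref{lem:main},
\[ \tau(L)\le\frac{C\delta}\sigma\,\tau(L/16)\le16^{-2}\,\tau(L/16), \]
provided that $c$ is small enough. Lemma~\ref{lem:main} also gives $\tau(L_1)\le CL_1$, since $|W|\le CL^2$. Thus $\tau(L)\le CL_1^3/L^2$. By Lemma~\ref{lem:AW}, the probability in Lemma~\ref{lem:key} at scale $L$ is at most $CL_1^3/(\sigma L)$. We take $L_0$ to be the least power of $16$ above $L_1$ for which this is at most $\eps$.
\end{proof}

In the rest of the section, $S^\pm$, $D$ and $G$ refer to the annulus $U$. To prove Lemma~\ref{lem:main}, we shift $h$ by $\delta/\ell$ on a square of side $3\ell$. In two dimensions, such a shift changes the distribution of $h$ only by a bounded amount. We show that, for a suitable $\ell$, the shift resolves almost all of the current disagreement in the middle of the square, although it may create new disagreement elsewhere. We also show that disagreement resolved in this way is cheap to cut through. Intersections of the disagreement sets of two nearby fields were used earlier by Ding and Xia \cite{DX21}.

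{\bf Squares and shifts.} A \emph{scale} is a power of two $\ell$ with $R\le\ell\le L/2$. Partition $V$ by the grid of $\ell\times\ell$ squares, and let $\cQ_\ell$ consist of the parts that meet $\{v:4L\le|v-o|\le7L\}$. For $Q\in\cQ_\ell$, let $Q'$ and $Q''$ be the sets of vertices within distance $\ell$ and $2\ell$ of $Q$. Then $|Q'|\le9\ell^2$ and $Q''\subseteq W$, and each vertex lies in at most $25$ of the sets $Q''$. Given signs $\omega_Q\in\{\pm1\}$, define
\[ h_Q^t:=h+\omega_Q\,t\,\one_{Q'},\qquad h_Q:=h_Q^{\delta/\ell},\qquad c_Q:=\int_0^{\delta/\ell}|D(h_Q^t)\cap Q'|\,dt,\qquad E_Q:=D(h)\cap D(h_Q)\cap Q. \]
The next two lemmas are deterministic.

\begin{lemma}\label{lem:cut}
For every $h$, every scale $\ell$ and all signs $\omega_Q$, we have $T\le\frac CL\sum_{Q\in\cQ_\ell}(\ell c_Q+|E_Q|)$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $0<\delta\le1$. There are measurable functions $a_\ell(v,h)\ge0$, indexed by the scales $\ell$ and the vertices $v\in W$, such that the following hold for all $h$.
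\begin{enumerate}
\item[(i)] $\sum_\ell\sum_{v\in W}a_\ell(v,h)\le C|D(h)\cap W|$.
\item[(ii)] If $Q\in\cQ_\ell$, $h'=h\pm\frac\delta\ell\one_{Q'}$ and $E=D(h)\cap D(h')$, then
\[ |E\cap Q|\le C\delta\,|E\cap Q''|+C\delta^{-3}\sum_{v\in Q''}\bigl(a_\ell(v,h)+a_\ell(v,h')\bigr). \]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
There are at least $\delta^{-4}$ scales. By Lemma~\ref{lem:overlap}(i), we can fix a scale $\ell$, not depending on the noise, with
\begin{equation}\label{eq:scale}
\E\sum_{v\in W}a_\ell(v,h)\le C\delta^4\,\E|D\cap W|.
\end{equation}
For $Q\in\cQ_\ell$, the variable $\zeta:=\eta(Q')/\sqrt{|Q'|}$ is a standard Gaussian, independent of the component of $\eta$ orthogonal to $\one_{Q'}$. Choose $\omega_Q:=-\operatorname{sign}\zeta$. For $0\le t\le\delta/\ell$, passing from $h$ to $h_Q^t$ leaves the orthogonal component unchanged. It replaces $\zeta$ by $\zeta-a\operatorname{sign}\zeta$, where $a=t\sqrt{|Q'|}/\sigma\le3$. If $\varphi$ is the standard Gaussian density, the new variable has density
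\[ \varphi(x+a)\one_{x\ge-a}+\varphi(x-a)\one_{x\le a}\le2e^{a^2/2}\varphi(x). \]
Hence $\E\,Z(h_Q^t)\le C\,\E\,Z(h)$ for every measurable $Z\ge0$. Applying this to the definition of $c_Q$ and to Lemma~\ref{lem:overlap}(ii), we get
\[ \E[\ell c_Q]\le C\delta\,\E|D\cap Q'|,\qquad \E|E_Q|\le C\delta\,\E|D\cap Q''|+C\delta^{-3}\,\E\sum_{v\in Q''}a_\ell(v,h). \]
Sum over $Q$, and use \eqref{eq:scale} and Lemma~\ref{lem:cut}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Write $S^\pm=S^\pm(h)$ and $S_Q^\pm=S^\pm(h_Q)$. We first attach a set to each square.

{\bf Case I: $\omega_Q=-1$.} Let $X_Q:=S^+\cap S_Q^-\subseteq U$. By \eqref{eq:cross} and the optimality of $S_Q^+$,
\[ f(S^+)+f^{h_Q}(S_Q^-)\ge f(X_Q)+f^{h_Q}(S^+\cup S_Q^-)\ge f(X_Q)+f^{h_Q}(S_Q^+). \]
By \eqref{eq:G}, this gives $f(X_Q)-f(S^-)\le G(h)-G(h_Q)=c_Q$. Since $S^+\subseteq S_Q^+$, every vertex of $D(h)\cap Q$ outside $X_Q$ belongs to $E_Q$.

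{\bf Case II: $\omega_Q=+1$.} Let $Y_Q:=S_Q^+\cup S^-\supseteq V\setminus U$. In the same way,
\[ f^{h_Q}(S_Q^+)+f(S^-)\ge f^{h_Q}(S_Q^+\cap S^-)+f(Y_Q)\ge f^{h_Q}(S_Q^-)+f(Y_Q), \]
so $f(Y_Q)-f(S^+)\le G(h_Q)-G(h)=c_Q$. Since $S_Q^-\subseteq S^-$, every vertex of $D(h)\cap Q$ inside $Y_Q$ belongs to $E_Q$.

Now take an integer $\rho\in(5L,6L]$ and the ring $Z_\rho:=\{v\in V:\rho-R<|v-o|\le\rho\}$. Define
\[ X:=S^-\cup\bigcup_{\omega_Q=-1}X_Q,\qquad Y:=S^+\cap\bigcap_{\omega_Q=+1}Y_Q,\qquad F:=Y\setminus X, \]
where $Q$ ranges only over the squares that meet $Z_\rho$. Let $\Gamma$ be the sum of $c_Q$ over these squares. On subsets of $U$, the function $f-f(S^-)$ is nonnegative and submodular, and hence subadditive under unions. Likewise, $f-f(S^+)$ is subadditive under intersections of supersets of $V\setminus U$. Thus the nonnegative numbers $f(X)-f(S^-)$ and $f(Y)-f(S^+)$ sum to at most $\Gamma$. Since $f(X\cup Y)\ge f(S^+)$, submodularity gives $f(X\cap Y)\le f(S^-)+\Gamma$. Therefore
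\[ f(X\cap Y)+f(Y)\le e(\emptyset)+e(I\cup J)+2\Gamma. \]

We have $I\cup J\subseteq F\subseteq S^+\setminus S^-$. Split $F$ along the ring:
\[ S_1:=(X\cap Y)\cup\bigl(F\cap\Lambda(o,\rho)\bigr),\qquad S_2:=(X\cap Y)\cup\bigl(F\setminus\Lambda(o,\rho)\bigr). \]
Then $S_1\setminus U=I$ and $S_2\setminus U=J$. In the difference $f(S_1)+f(S_2)-f(X\cap Y)-f(Y)$, the unary terms cancel. The term $f_i$ also cancels, unless $C_i$ meets both parts of $F$. In that case $C_i$ meets $F\cap Z_\rho$, and $f_i$ contributes at most $4$. By the two cases above, $F\cap Z_\rho\subseteq\bigcup_QE_Q$. Hence
\[ T\le2\sum_{Q:\,Q\cap Z_\rho\ne\emptyset}c_Q+4\Delta\sum_Q|E_Q\cap Z_\rho|. \]
Finally, average over the $L$ values of $\rho$. Each square meets at most $2\ell$ rings, and each vertex lies in at most $R$ rings.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\hat f_i(z)=\max_{x\in B(f_i)}\langle x,z\rangle$ be the Lov\'asz extension of $f_i$. We use its standard smoothing
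\[ \psi_i(z):=\max_{x\in B(f_i)}\bigl\{\langle x,z\rangle-\tfrac12\|x\|_2^2\bigr\},\qquad\Psi_h(z):=\langle h,z\rangle+\sum_i\psi_i(z). \]
The function $\psi_i$ is convex, depends only on the coordinates in $C_i$, and satisfies $\hat f_i-\frac92\le\psi_i\le\hat f_i$. Its gradient is the projection $\Pi_i(z)$ of $z$ onto $B(f_i)$, that is, the level-0 oracle.

{\bf A regularized problem at each scale.} Let $H:=4L\sqrt{\Delta n}$. For $\alpha,\beta\ge H$, put
\[ z_{\alpha,\beta}(h):=\alpha\one_{S^-(h)}-\beta\one_{V\setminus S^+(h)}. \]
Call $p\in\R^V$ \emph{admissible} if it is supported on $D(h)\cap W$ and $\|p\|_\infty\le H$. For such $p$, the vector $z=z_{\alpha,\beta}(h)+p$ lies in $[-\beta,\alpha]^V$ and vanishes outside $U$. The Lov\'asz extension of $f^h$ at $z$ equals
\[ -\beta f^h(V)+\int_{-\beta}^\alpha f^h(\{v:z(v)>\theta\})\,d\theta. \]
For $\theta>0$ the level set is contained in $U$, and for $\theta<0$ it contains $V\setminus U$. When $p=0$, these level sets are the optimal sets $S^-(h)$ and $S^+(h)$. Hence $p=0$ minimizes the Lov\'asz extension over the admissible vectors. At most $\Delta|D(h)\cap W|$ of the terms $\psi_i$ depend on $p$, and so
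\[ \Phi(p):=\Psi_h(z_{\alpha,\beta}(h)+p)-\Psi_h(z_{\alpha,\beta}(h))\ge-\tfrac92\Delta\,|D(h)\cap W|. \]

For each power of two $\ell$, let $m_\ell:=1/(\delta\ell^2)$. Let $p_\ell$ be the admissible vector minimizing $\Phi(p)+\frac{m_\ell}2\|p\|_2^2$, and let $\nu_\ell$ be the minimum value. Then $-\frac92\Delta|D(h)\cap W|\le\nu_\ell\le0$. Using $p_\ell$ as a candidate for $2\ell$ gives $\nu_{2\ell}\le\nu_\ell-\frac38m_\ell\|p_\ell\|_2^2$. The sum telescopes:
\begin{equation}\label{eq:tele}
\sum_\ell m_\ell\|p_\ell\|_2^2\le12\Delta\,|D(h)\cap W|.
\end{equation}
In particular, $\|p_\ell\|_\infty<H$ for $\ell\le L$. The bound in the definition of admissibility is therefore not active, and $z=z_{\alpha,\beta}(h)+p_\ell$ satisfies
\begin{equation}\label{eq:EL}
h(v)+\sum_i\Pi_i(z)(v)=-m_\ell\,z(v)\qquad\text{for all }v\in D(h)\cap W.
\end{equation}
Denote the minimizer by $p_\ell^h$ when $(\alpha,\beta)=(H,2H)$, and by $q_\ell^h$ when $(\alpha,\beta)=(2H,H)$. Define
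\[ a_\ell(v,h):=m_\ell\bigl(p_\ell^h(v)^2+q_\ell^h(v)^2\bigr). \]
Part (i) follows from \eqref{eq:tele}.

{\bf Comparing two fields.} Part (ii) is symmetric in $h$ and $h'$, so assume $h'=h-\frac\delta\ell\one_{Q'}$. By Lemma~\ref{lem:mono}, $E=(S^+(h)\setminus S^-(h'))\cap U$. Let
\[ z:=z_{H,2H}(h)+p_\ell^h,\qquad z':=z_{2H,H}(h')+q_\ell^{h'},\qquad u:=z'-z. \]
We have $z\le H$ and $z'\ge-H$ everywhere. A vertex $v\in U\setminus E$ has $z(v)=-2H$ or $z'(v)=2H$. Hence
\begin{equation}\label{eq:u}
u\ge H\ \text{ on }U\setminus E,\qquad u=q_\ell^{h'}-p_\ell^h\ \text{ on }E.
\end{equation}

The segment from $z$ to $z'$ splits into finitely many pieces, on each of which $\Pi_i$ is the projection onto the affine hull of one face of $B(f_i)$. The edges of a base polytope are parallel to vectors $\one_v-\one_{v'}$. So the linear space parallel to a face consists of the vectors that sum to zero on each block of some partition of $V$, whose non-singleton blocks lie in $C_i$. The orthogonal projection of $u$ onto this space has value $\frac1{|K|}\sum_{v'\in K}(u(v)-u(v'))$ at a vertex $v$ of a block $K$. Averaging over the pieces and summing over $i$, we obtain
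\[ \sum_i\bigl(\Pi_i(z')-\Pi_i(z)\bigr)=\cL u,\qquad\text{where }(\cL x)(v):=\sum_{v'}\mu_{vv'}\bigl(x(v)-x(v')\bigr). \]
The weights $\mu_{vv'}$ are symmetric and nonnegative, they vanish when $|v-v'|>R$, and $\sum_{v'}\mu_{vv'}\le\Delta$.

Let $M:=\delta^2\ell$, so that $m_\ell M=\delta/\ell$. Subtracting \eqref{eq:EL} for $z$ from \eqref{eq:EL} for $z'$ gives
\[ \cL u=m_\ell(M-u)\qquad\text{on }E\cap Q'. \]

{\bf An energy estimate.} This equation forces $u$ to be at least about $M$ on most of $E\cap Q$. We prove this by a discrete Caccioppoli inequality. Let $w:=\max\{M-u,0\}$. Since $M\le H$, \eqref{eq:u} shows that $w$ vanishes on $U\setminus E$. If $v\in Q'$ and $w(v)>0$, then $v\in E$, and $w(v)-w(v')\le u(v')-u(v)$ for all $v'$. Thus
\[ (\cL w)(v)\le-(\cL u)(v)=-m_\ell\,w(v). \]
Let $\phi(v):=\max\{1-\operatorname{dist}(v,Q)/\ell,0\}$. Multiply by $\phi(v)^2w(v)$ and sum over $v$, using the identity
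\[ (\phi_1^2w_1-\phi_2^2w_2)(w_1-w_2)=(\phi_1w_1-\phi_2w_2)^2-w_1w_2(\phi_1-\phi_2)^2. \]
This gives
\[ m_\ell\sum_{v\in Q}w(v)^2\le-\langle\phi^2w,\cL w\rangle\le\sum_{\{v,v'\}}\mu_{vv'}\,w(v)w(v')\bigl(\phi(v)-\phi(v')\bigr)^2\le\frac{\Delta R^2}{\ell^2}\sum_{v\in E\cap Q''}w(v)^2. \]
That is, $\sum_Qw^2\le C\delta\sum_{E\cap Q''}w^2$. Since $M\le w+|u|$ and $w\le M+|u|$, we conclude that
\[ M^2|E\cap Q|\le C\delta M^2|E\cap Q''|+C\sum_{v\in E\cap Q''}u(v)^2. \]
By \eqref{eq:u}, $u(v)^2\le2(a_\ell(v,h)+a_\ell(v,h'))/m_\ell$ on $E\cap Q''$. Dividing by $M^2$ and using $m_\ell M^2=\delta^3$ proves (ii).
\end{proof}

\section{Tightness of the bounds}
\label{sec:tight}

We first show that the order $\log^2n$ in Theorem~\ref{thm:kappa} cannot be improved.

\begin{proposition}\label{prop:path}
Fix $\sigma$. For the unit cut function of a path on $n$ vertices and $b=0$, we have $\kappa=\Omega(\log^2n)$ with probability $1-o(1)$.
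\end{proposition}
\begin{proof}
A point of $\cP$ is a flow $y_j\in[-1,1]$ on the edges $(j,j+1)$, and $s(j)=h(j)+y_{j-1}-y_j$. The optimal flow $y^*$ is unique, since $s$ determines $y$. Consider $k+2$ consecutive vertices, numbered $0,\dots,k+1$. For $1\le m\le k$, let $t_m:=\sum_{j=1}^m(h+\one_{\{1,k\}})(j)$. Consider the event that $h(0),h(k+1)\ge4$ and $|t_m|<1/2$ for all $m$. Revealing the coordinates one by one shows that it has probability at least $p^{k+2}$, for some $p=p(\sigma)\in(0,1)$. For $k=\lfloor\ln n/(2\ln(1/p))\rfloor$, with probability $1-o(1)$ the event occurs in one of $\lfloor n/(k+2)\rfloor$ disjoint blocks.

In such a block $h(1),h(k)<0$, so $s^*(1),s^*(k)<2\le s^*(0),s^*(k+1)$. This forces $y^*_0=1$ and $y^*_k=-1$. The flow $t_m-mt_k/k$ on the inner edges makes $s$ constant on $\{1,\dots,k\}$, so it is optimal, and it lies strictly between $-1$ and $1$. Add $\theta\sin(\pi m/k)$ to it, for a small $\theta>0$. The resulting point has $d(y,\cE)^2=\theta^2k$ and $\gap(y)\le\pi^2\theta^2/(2k)$. Hence $\kappa\ge2k^2/\pi^2$.
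\end{proof}

{\bf The noise level and the dimension.} For $d\in\{2,3\}$, consider the unit nearest-neighbor cut function on $V=\{-L,\dots,L\}^d$. Define two instances with the same noise, in which $b(v)$ is minus and plus the number of neighbors of $v$ outside $V$. Their minimizers are the ground states of the random field Ising model with the two constant boundary conditions. Let $\pi_d(L,\sigma)$ be the probability that they differ at the origin.

\begin{proposition}\label{prop:lower}
If $L\ge2$ and $\pi_d(L,\sigma)\ge1/2$, then one of the two instances has $\kappa\ge cL/\log(L/\sigma)$ with probability at least $1/8$.
\end{proposition}
\begin{proof}
The estimates \eqref{eq:step} and \eqref{eq:margin} hold in any dimension. With probability at least $1/4$, the minimizers differ at the origin, $\|\eta\|_\infty\le2n$, and the event in \eqref{eq:margin} holds for both instances. Run $L-1$ iterations of alternating projections on both, starting from $y=0$. An iteration moves information across one edge, so the two runs end with the same value of $s$ at the origin. One of them has the wrong sign there, and so its gap is at least $\sigma^2n^{-6}/2$. Its initial gap was at most $n^{O(1)}$. Hence $(1-c/\kappa)^{L-1}\ge\sigma^2n^{-O(1)}$ for that instance.
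\end{proof}

Ding and Wirth \cite[Theorem 1.1]{DW23} proved that $\pi_2(L,\sigma)\ge1/2$ for small $\sigma$ and $L<\exp(c\sigma^{-4/3})$. Therefore Theorem~\ref{thm:kappa} requires $\xi\ge\exp(c\sigma^{-4/3})$, for a smaller $c$. In three dimensions, if $\sigma$ is a small enough constant, then $\pi_3(L,\sigma)\ge1/2$ for all $L$ \cite{Imb85,DZ24}. The smoothed condition number is then $\Omega(n^{1/3}/\log n)$ with constant probability.

{\bf Conclusions.} On two-dimensional grids, any fixed amount of noise makes DSFM a local problem, and the standard discrete and continuous algorithms benefit from this. On three-dimensional grids, weak noise does not have this effect. We leave open whether the exponent $4$ in $\xi$ can be lowered to $4/3$ for general submodular potentials.

\end{document}
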